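# Worst Case Limits for Heuristics in 0-1 Programming with One Negative Entry per Row

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the 0-1 program minimize $cx$, $Ax\ge b$, where $c\ge0$ and each row of $A$ has at most one negative entry. It includes the minimum monotone satisfying assignment problem. Let $n$ be the number of columns of positive cost and $N$ the size of the program. For every constant $K$ and large $n$, a simple enumeration attains the ratio $n/(K\log n)$ in polynomial time. We prove that a ratio $o(n/\log n)$, with a computable rate, is attainable in polynomial time if and only if $\mathrm{FPT}=\mathrm{W[P]}$. The lower bound holds with entries $0,\pm1$, at most three non-zeros per row and column, and $N\le n^{1+\epsilon}$.

For 0-1 costs and optimum at most $k$, a fixed-parameter algorithm attains a ratio $\lceil n^{1-K/k}\rceil$ for every constant $K$. Unless $\mathrm{FPT}=\mathrm{W[P]}$, the constant $K$ cannot be replaced by a computable function of $k$ that increases to infinity, and no ratio $N^{1-\delta}$ is attainable. In contrast, if the data are $0,\pm1$ and the negative entries create only chains of dependence of bounded length, a greedy heuristic attains $k^{O(1)}N^{\delta}$ in polynomial time for every fixed $\delta>0$.

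## 1. Introduction

This paper concerns the program

$$
\text{minimize } cx,\qquad Ax\ge b,\qquad x_j\in\{0,1\}, \tag{Q}
$$

in which the data are integers, $c\ge 0$, and no row of $A$ has more than one negative entry. A column is *priced* if $c_j>0$. We write $n$ for the number of priced columns, $N$ for the total number of rows, columns and non-zero entries, and $\operatorname{opt}$ for the optimal value. The program is *simple* if $a_{ij}\in\{0,\pm1\}$ and $b_i,c_j\in\{0,1\}$. It is *sparse* if it is simple and has at most three non-zeros in each row and column. Column $u$ *depends on* column $j$ if some row is negative in column $u$ and positive in column $j$. The *depth* of (Q) is the number of steps in a longest chain of dependence.

For non-negative data, Dobson [10] bounded the error of the greedy heuristic by the harmonic number of the largest column sum. He then asked what happens when negative entries are admitted. By substituting a program into itself, he showed that any constant ratio for $0,\pm1$ matrices would give every ratio $1+\epsilon$. When his substitution is applied to a set covering problem, it produces programs of the form (Q). We find the exact price of this one negative entry per row, and his substitution is the central tool.

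The answer has two parts. In general, nothing improves on enumerating blocks of columns, which gives ratios of order $n/\log n$ in polynomial time and $n^{1-K/k}$ in fixed-parameter time. Any improvement beyond the choice of constants is equivalent to $\mathrm{FPT}=\mathrm{W[P]}$ (Theorem 5.1). For simple programs of bounded depth and small optimum, however, a greedy heuristic comes within $N^\delta$ for every $\delta>0$ (Theorem 3.1). The bound $n/\log n$ is in terms of priced columns. In terms of total size our lower bound is $N^{1-\delta}$. Our hypothesis $\mathrm{FPT}\ne\mathrm{W[P]}$ implies $\mathrm P\ne\mathrm{NP}$, and the equivalence shows that it cannot be weakened for the threshold $n/\log n$.

Simple programs express the problem of satisfying a monotone circuit with the fewest true inputs [2], and our results hold for that problem too. It is NP-hard to approximate within $N^{1/(\log\log N)^{O(1)}}$ [8, 9]. Under a conjecture on planted dense subgraphs it is hard within $n^{1/2-\epsilon}$ and $N^{1/3-\epsilon}$ [6]. Marx [17] excluded fixed-parameter algorithms whose ratio is a function of $k$ alone, unless $\mathrm{FPT}=\mathrm{W[P]}$. His construction also gives gaps $N^{h(k)}$ with $h(k)\to0$; compare [15], and see [12] for circuits of small depth. We know of no earlier fixed-parameter lower bound for this problem whose exponent is independent of $k$. For circuits of depth $t$, Chlamtáč, Makarychev and Vakilian [7] obtain the ratio $\tilde O(N^{1-\delta_t})$, with $\delta_t$ exponentially small in $t$ and no restriction on the optimum.

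Section 2 treats the enumeration and § 3 the greedy heuristic. In § 4 we construct the hard programs, and § 5 draws the conclusions.

Throughout, $\log$ has base 2, $f$ is a computable function with $f\ge1$, and $\omega$ is a computable, non-decreasing, unbounded function. A ratio $o(n/\log n)$ means one that is at most $n/(\omega(n)\log n)$ for some $\omega$ and all large $n$. A problem with parameter $k$ is in FPT if it can be solved in time $f(k)|I|^{O(1)}$ on input $I$. It is in W[P] if this can be done after guessing $f(k)\log|I|$ bits [11]. A *fixed-parameter approximation with ratio $\rho$* takes a simple program and an integer $k$, and runs in time $f(k)N^{O(1)}$. It accepts if $\operatorname{opt}\le k$ and rejects if $\operatorname{opt}>k\rho$.

## 2. The Block Heuristic and Its Error

Call a set $R$ of priced columns *sufficient* if some feasible solution uses no priced column outside $R$. The heuristic divides the priced columns into a few blocks and tests unions of blocks for sufficiency. Partitioning of this kind is a standard device [13].

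**Theorem 2.1.** *Let (Q) be feasible.*

(a) *For every integer $B\ge1$, a solution within the ratio $2+3n/B$ can be found in $4^B$ times polynomial time.*

(b) *If the costs are 0 or 1 and $\operatorname{opt}\le k$, then for every constant $K$ a solution of cost at most $k\lceil n^{1-K/k}\rceil$ can be found in $2^kn^K$ times polynomial time.*

(c) *If $\mathrm{FPT}=\mathrm{W[P]}$, the ratio $o(n/\log n)$ can be attained in polynomial time.*

Taking $B$ to be a large multiple of $\log n$ in (a) gives the ratio $n/(K\log n)$ for large $n$. We need one lemma.

**Lemma 2.2.** *In polynomial time one can decide whether $R$ is sufficient, and find a corresponding solution if it is.*

*Proof.* Start with $x_j=1$ exactly on $R$ and the columns of cost zero. We maintain $x\ge y$ for every feasible $y$ that uses no priced column outside $R$. Suppose $x$ violates a row. If the row has a negative entry in a column $u$ with $x_u=1$, then every such $y$ has $y_u=0$, and we set $x_u=0$. Otherwise every such $y$ would violate the row, so $R$ is not sufficient. Each step lowers a coordinate. ∎

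*Proof of Theorem 2.1.* (a) Test the empty set first. If it is not sufficient, try each cost $\gamma$ as the largest cost in an optimal solution, and discard the dearer columns. Put the priced columns of cost at most $\gamma/B$ in one block. Divide the others into at most $\lceil\log B\rceil\le B$ classes, within each of which costs differ by a factor of at most 2. Cut each class into blocks of $\lceil n/B\rceil$ columns and at most one smaller block. This makes at most $2B+1$ blocks, and we take the cheapest sufficient union.

For the correct $\gamma$, the first block costs at most $(n/B)\operatorname{opt}$. The other blocks that meet the optimal solution cost at most $2\lceil n/B\rceil\operatorname{opt}$ in all. Together these blocks are sufficient.

(b) Use $\lceil n^{K/k}\rceil$ blocks of nearly equal size, and test every $k$-tuple of blocks.

(c) Consider instances consisting of a program, a set of columns already bought, a budget, and at most $j\log n$ blocks. With $j$ as the parameter, the question whether some of the blocks complete a sufficient set within the budget is in W[P]. By hypothesis it can be answered in $f(j)$ times polynomial time. Binary search, followed by deciding on one block at a time, then finds the cheapest sufficient union.

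Let $j(n)$ be the largest $j\le\log n$ for which $f(j)$ is computed within $n$ steps and is at most $n$, or 1 if there is none. This function is computable, non-decreasing and unbounded. Apply (a) with $B=\lfloor(j(n)\log n-1)/2\rfloor$, replacing the enumeration by this search. The time is polynomial and the ratio is $O(n/(j(n)\log n))$. ∎

## 3. A Greedy Heuristic for the Case of Bounded Depth

Let $W$ be one more than the sum of the absolute values of the entries of $A$ and $b$.

**Theorem 3.1.** *For every integer $t\ge0$ and every $\delta>0$ there are a constant $C$ and a polynomial time algorithm with the following property. Suppose (Q) has depth at most $t$ and has an optimal solution that uses at most $k$ priced columns, where $k\ge1$. Then the algorithm finds a solution $\bar x$ with*

$$
c\bar x\le C\,k^C N^\delta(1+\ln W)^{t+2}\cdot\operatorname{opt}.
$$

For simple programs $W\le N+1$, so the logarithms can be absorbed into $N^\delta$. Thus simple programs of bounded depth have a fixed-parameter approximation with ratio $k^{O(1)}N^\delta$.

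The heuristic works upward through the program. At each stage it keeps a list of small sets of priced columns, a few of which can together do everything that a given small solution does. It never learns which few.

Put $a_{ij}^+=\max(a_{ij},0)$. A set $J$ of columns *meets the requirement* $(i,\beta)$ if $\sum_{j\in J}a^+_{ij}\ge\beta$. Give column $u$ the requirement $(i,b_i+|a_{iu}|)$ for each row with $a_{iu}<0$. Adjoin a *root*, an extra column of cost zero with the requirement $(i,b_i)$ for every row $i$. A set of original columns is the support of a feasible solution exactly when it meets the requirements of the root and of all its own members.

The *height* of a column is the number of steps in a longest chain of dependence starting from it, and the root is given height $t+1$. The requirements of a column involve only columns of smaller height. For a set $R$ of priced columns we can therefore define, by induction on height, the *deficit*

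$$
\rho_u(R)=\mathbf 1[u\text{ is priced and }u\notin R]+\sum_{(i,\beta)\text{ of }u}\max\Big(0,\ \beta-\sum_{j\in J(R)}a^+_{ij}\Big),
$$

where $J(R)=\{j:\rho_j(R)=0\}$. We say that $R$ *enables* the columns of $J(R)$. Deficits are integers between 0 and $W$, and they do not increase as $R$ grows.

If $R$ enables the root, the original columns in $J(R)$ form a feasible solution, so $R$ is sufficient. Conversely, by induction on height, the priced columns of a feasible solution enable all of its columns and the root.

Fix $k$ and a set $E$ of priced columns. A list $\mathcal R$ of subsets of $E$ is *$(h,\kappa)$-complete* if, for every $S\subseteq E$ with $|S|\le k$, there is a sublist $\mathcal S$ with at most $\kappa$ members such that

- each element of $S$ lies in a member of $\mathcal S$, and
- each column of height less than $h$ that $S$ enables is enabled by a single member of $\mathcal S$.

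Given such a list, call $T\in\mathcal R$ *useful for $u$ at $R$* if $\rho_u(R)>0$ and $\rho_u(R\cup T)\le(1-1/\kappa)\rho_u(R)$.

**Lemma 3.2.** *Let $S$ and $\mathcal S$ be as above, and let $u$ be a column of height at most $h$ that $S$ enables. If $R$ does not enable $u$, then some $T\in\mathcal S$ is useful for $u$ at $R$.*

*Proof.* It suffices to show that

$$
\sum_{T\in\mathcal S}\big(\rho_u(R)-\rho_u(R\cup T)\big)\ge\rho_u(R).
$$

We check this for each term of the deficit. If $u$ is priced then $u\in S$, so some $T\in\mathcal S$ removes the first term.

Now let the requirement $(i,\beta)$ contribute $r>0$ to $\rho_u(R)$. Put $e_T=\sum_{j\in J(T)\setminus J(R)}a^+_{ij}$. Adding $T$ reduces this contribution by at least $\min(r,e_T)$. The set $J(S)$ meets the requirement, and each of its columns with $a_{ij}>0$ lies in some $J(T)$ with $T\in\mathcal S$. Hence $\sum_Te_T\ge r$, and so $\sum_T\min(r,e_T)\ge r$. ∎

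Put $d=\max(2,\lceil(t+2)/\delta\rceil)$ and $M=\lfloor(N+1)^{1/d}\rfloor+1$. The following procedure takes a set $\Omega$ of columns. Its branching resembles the fingerprint method of Kleitman and Winston [16].

```
Greedy(Ω)
    R ← ∅
    while some T in the list is useful at R for more than |Ω|/M columns of Ω
        do R ← R ∪ T
    output R
    for each T in the list do
        Ω_T ← { u ∈ Ω : T is useful for u at R }
        if Ω_T ≠ ∅ then Greedy(Ω_T)
```

**Lemma 3.3.** *Let $\mathcal R$ be $(h,\kappa)$-complete with at most $m$ members, where $\kappa,m\ge3$. Run Greedy on the columns of height at most $h$, and add all its outputs to $\mathcal R$. The new list is $(h+1,\kappa^d)$-complete and has at most $m^d$ members. Each member is a union of at most $M\kappa(1+\ln W)$ old members.*

*Proof.* Within one call, at most $\lfloor\kappa\ln W\rfloor+1$ additions can be useful for a given column, since after that many its deficit is below 1. Each addition is useful for more than $|\Omega|/M$ columns. Hence there are at most $M\kappa(1+\ln W)$ additions.

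When the loop stops, $|\Omega_T|\le|\Omega|/M$ for every $T$. Since $M^d>N+1$, the recursion has at most $d$ levels. The new list therefore has at most $m+(1+m+\dots+m^{d-1})\le m^d$ members.

Given $S$, add to $\mathcal S$ the outputs of the calls that are reached by branching only on members of $\mathcal S$. The result has at most $\kappa+(1+\kappa+\dots+\kappa^{d-1})\le\kappa^d$ members. Let $u$ have height at most $h$ and be enabled by $S$. In any of these calls with $u\in\Omega$, Lemma 3.2 shows that either the output enables $u$, or $u\in\Omega_T$ for some $T\in\mathcal S$. The first call contains $u$ and the recursion is finite, so one of these outputs enables $u$. ∎

*Proof of Theorem 3.1.* Test the empty set first. Then try every $k\le n$ and every cost $\gamma$, with $E$ the set of priced columns of cost at most $\gamma$. The singletons of $E$ form a $(0,\kappa_0)$-complete list, where $\kappa_0=\max(k,3)$. Apply Lemma 3.3 successively $t+2$ times, and return the cheapest sufficient set found in any trial. The lists have at most $\max(n,3)^{d^{t+2}}$ members, so the time is polynomial.

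Consider the trial in which $k$ is the number of priced columns in the given optimal solution and $\gamma$ is their largest cost. These columns enable the root, so some member $R$ of the final list does too. Moreover

$$
|R|\le\prod_{h=0}^{t+1}M\kappa_0^{d^h}(1+\ln W)\le(3k)^{d^{t+2}}\,4^{t+2}N^\delta(1+\ln W)^{t+2}.
$$

The cost of $R$ is at most $\gamma|R|\le|R|\operatorname{opt}$. ∎

## 4. Construction of the Hard Programs

It is convenient to work with monotone circuits. They have AND and OR gates of arbitrary fan-in, and an OR gate without arguments is the constant 0. The size of a circuit is its number of inputs, gates and wires. We identify an assignment with its set of true inputs. The least cardinality of a set accepted by $C$ is $\operatorname{opt}(C)$, which is $\infty$ if no set is accepted.

A circuit gives a simple program with the same optimum and depth no larger. Inputs have cost 1 and gates have cost 0. An AND gate $u$ gives a row $x_v-x_u\ge0$ for each argument $v$. An OR gate gives the row $\sum_vx_v-x_u\ge0$. The output gives the row $x_{\rm out}\ge1$.

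If depth is of no concern, the program can be made sparse. Replace the gates by binary trees, and distribute each value through a binary tree of one-argument gates. In both versions the size grows only by a constant factor.

**Theorem 4.1.** *Fix a rational $\epsilon\in(0,1)$. There are a computable function $g$ and an algorithm with the following property. Given a monotone circuit $C$ of size $s$ and an integer $k\ge1$, the algorithm runs in time $g(k)s^{O(1/\epsilon)}$. It produces an integer $n\ge s$ and, for each $\ell=1,\dots,\lceil\log n\rceil$, a monotone circuit $C^*_\ell$ with $n$ inputs such that*

(a) *$C^*_\ell$ has size at most $n^{1+\epsilon}$, has depth at most $g(k)(\operatorname{depth}(C)+1)$, and accepts the set of all inputs;*

(b) *if $\operatorname{opt}(C)\le k$, then $\operatorname{opt}(C_\ell^*)\le g(k)\,\ell$;*

(c) *if $\operatorname{opt}(C)>k$, then $\operatorname{opt}(C_\ell^*)>\frac14n^{1-1/\ell}$.*

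The proof has four steps. Hashing creates a gap whose exponent depends on $k$. A condenser then shrinks the set of inputs until the gap nearly fills it, although the circuit remains large. Dobson's substitution multiplies the size only by the number of inputs, so repeating it makes the gates negligible in the exponent. Finally, walks on an expander close the remaining distance to $n$.

The first step is due to Marx [17]. Compressing the inputs of a circuit by a disperser is an idea of Umans [19], who used circuits that may contain negations. The second and fourth steps are the two halves of Zuckerman's disperser [21]. What is new is the substitution placed between them, which removes $k$ from the exponent.

**Lemma 4.2** (after Marx). *Let $C$ have $m$ inputs and size at most $2m$, and let $k\ge1$. In polynomial time one can construct a circuit $C_1$ on the same inputs, of size $O(m^5)$ and depth at most $\operatorname{depth}(C)+2$, with the following property. If $\operatorname{opt}(C)\le k$ then $\operatorname{opt}(C_1)\le k$, and otherwise $\operatorname{opt}(C_1)>m^{1/k}$.*

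*Proof.* Number the inputs $0,\dots,m-1$. Put $L=\lfloor m^{1/k}\rfloor$ and take a prime $p\in[m,2m]$. Consider the maps $h(j)=((\alpha j+\alpha')\bmod p)\bmod L^2$, where $0<\alpha<p$ and $0\le\alpha'<p$. Two given inputs collide under at most a fraction $1/L^2$ of these maps [5]. Hence every set of at most $L$ inputs is mapped injectively by one of them. Define

$$
C_1(X)=\bigwedge_h\ \bigvee_T\ C\big(X\cap h^{-1}(T)\big),
$$

where $T$ runs through the non-empty sets of at most $k$ residues modulo $L^2$. There are at most $4m^2$ maps and at most $L^{2k}\le m^2$ sets $T$.

If $C$ accepts $X$ and $|X|\le k$, then $C_1$ accepts $X$, by the choice $T\supseteq h(X)$. If $C_1$ accepts $X$ and $|X|\le L$, choose $h$ injective on $X$. Then $C$ accepts some set $X\cap h^{-1}(T)$, and this set has at most $k$ elements. ∎

We shall twice replace the inputs of a circuit by conjunctions. Write $[m]=\{1,\dots,m\}$. Suppose $C$ has inputs $[m]$, and let $\phi_1,\dots,\phi_D$ map $[m]$ to $[q]$. Let $C^\phi$ be the circuit on inputs $z_1,\dots,z_q$ obtained by putting $x_j=\bigwedge_i z_{\phi_i(j)}$. Its size exceeds that of $C$ by at most $Dm+q$, and

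$$
\operatorname{opt}(C^\phi)=\min\Big\{\Big|\bigcup_i\phi_i(X)\Big| : C\text{ accepts }X\Big\}. \tag{4.1}
$$

The next lemma is a version for sets of the condensers in [4, 21]. We include a proof because we need the constants to be computable. It uses two bounds on the number $I$ of incidences between $u$ points and $u$ lines in $\mathbb F_p^2$, where $p$ is prime. For an absolute constant $c_0$,

$$
I\le c_0u^{22/15}\quad\text{if }u\le p^{4/3},\qquad\qquad I\le c_0\big(u^2/p+u\sqrt p\big)\quad\text{always}. \tag{4.2}
$$

The first is due to Stevens and de Zeeuw [18] and the second to Vinh [20].

**Lemma 4.3.** *From rationals $\delta,\eta>0$ with $\delta<1-\eta$ one can compute $D$, $m_0$ and $\beta>0$ with the following property. For every $m\ge m_0$ one can construct, in time $Dm^{O(1)}$, an integer $q\in[m^\beta,m]$ and maps $\phi_1,\dots,\phi_D:[m]\to[q]$ such that*

$$
|X|\ge m^\delta\quad\Longrightarrow\quad\max_i|\phi_i(X)|\ge q^{1-\eta}\qquad\text{for all }X\subseteq[m].
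$$

*Proof.* Put $\gamma=\delta\eta/90$. We first describe one round. Take a prime $p\in[m^{1/3},4m^{1/3}]$ and embed $[m]$ in $\mathbb F_p^3$. Map a triple $(a,b,e)$ both to the line $y=ax+b$ and to the point $(e,ae+b)$. Each of these two maps takes values in a set of size $q=p^2$, and $m^{2/3}\le q\le m$ for large $m$. The point lies on the line, and together they determine the triple.

We claim that for $\delta\le\sigma\le1-\eta$ and large $m$, every $X$ with $|X|\ge m^{\sigma-\gamma}$ has an image of size at least $q^\sigma$. If not, $|X|$ is at most the number $I$ of incidences between some $u=\lfloor p^{2\sigma}\rfloor$ points and $u$ lines. For $\sigma\le2/3$, the first bound in (4.2) gives $I\le c_0p^{3\sigma-\sigma/15}$. For $\sigma>2/3$, the second gives

$$
I\le c_0\big(p^{3\sigma-(1-\sigma)}+p^{3\sigma-(\sigma-1/2)}\big).
$$

In both cases $I\le2c_0p^{3\sigma-\delta\eta/15}=2c_0p^{3\sigma-6\gamma}$. But $|X|\ge p^{3\sigma-3\gamma}/64$. This is a contradiction once $p^{3\gamma}>128c_0$, and the claim follows.

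Each round thus raises the exponent by $\gamma$, up to the limit $1-\eta$. Perform $\tau=\lceil1/\gamma\rceil$ rounds and take all $D=2^\tau$ compositions. We may take $\beta=(2/3)^\tau$. Choose $m_0$ so that $m_0^\beta$ is large enough for a single round. ∎

Now let $C^{[1]}=C$, and obtain $C^{[r+1]}$ from $C^{[r]}$ by replacing every input with a copy of $C$ on fresh inputs. This is the substitution of [10, Lemma 5.2], except that copies are attached only to priced columns.

**Lemma 4.4.** *If $C$ has $q\ge2$ inputs and size $s$, then $C^{[r]}$ has $q^r$ inputs, size at most $sq^r$, and optimum $\operatorname{opt}(C)^r$.*

*Proof.* The circuit consists of $1+q+\dots+q^{r-1}\le q^r$ copies of $C$. A set is accepted by $C^{[r+1]}$ exactly when the last copies that accept it form a set accepted by $C^{[r]}$. These copies have disjoint inputs, and each needs $\operatorname{opt}(C)$ true inputs to accept. ∎

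For the last step we use the Margulis graphs. For every perfect square $n$ there is an explicit 8-regular multigraph on $n$ vertices whose non-trivial eigenvalues are at most $5\sqrt2$ in absolute value [14, § 8]. Let $G_n$ be its twelfth power. It has degree $\Delta=2^{36}$, and the non-trivial eigenvalues of its transition matrix are at most $1/4$ in absolute value. The following is a form of the standard estimate for walks [3].

**Lemma 4.5.** *Let $a\ge1$ be an integer and let $Z$ be a set of at most $4^{-a}n$ vertices of $G_n$. Among the $n\Delta^w$ walks of $w$ steps, at most a fraction $2^{-w}$ lie in $Z$ at all the times $0,a,2a,\dots,\lfloor w/a\rfloor a$.*

*Proof.* Put $\mu=|Z|/n$ and $j=\lfloor w/a\rfloor$. The transition matrix for $a$ steps is the matrix with all entries $1/n$, plus a matrix of norm at most $4^{-a}$. Its principal submatrix on $Z$ therefore has norm at most $\mu+4^{-a}$. The fraction in question is at most

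$$
\mu(\mu+4^{-a})^j\le(2\cdot4^{-a})^{j+1}\le2^{-a(j+1)}\le2^{-w}.\qquad∎
$$

*Proof of Theorem 4.1.* Put $\eta=\epsilon/80$ and $\delta=1/(k+1)$, and obtain $D,m_0,\beta$ from Lemma 4.3. Add unused inputs to $C$ until it has $m=s+m_1$ inputs. Here $m_1\ge m_0$ is computable from $k$ and $\epsilon$, and is large enough for the estimates below. The size of $C$ is now at most $2m$. We call $\operatorname{opt}(C)\le k$ the *first case* and $\operatorname{opt}(C)>k$ the *second case*.

Form $C_1$ by Lemma 4.2, and put $C_2=C_1^\phi$ with the maps of Lemma 4.3. This circuit has $q\in[m^\beta,m]$ inputs and size at most $m^6$. By (4.1), its optimum is at most $kD$ in the first case and at least $q^{1-\eta}$ in the second.

Let $r$ be the least integer with $q^r\ge m^{6/\eta}$. Then $r\le r_0=\lceil6/(\eta\beta)\rceil$, and $r_0$ does not depend on $s$. Put $\nu=q^r$ and $C_3=C_2^{[r]}$. We have $\nu\le m^{6/\eta+1}$, where the exponent does not depend on $k$. By Lemma 4.4, $C_3$ has $\nu$ inputs and size at most $m^6\nu\le\nu^{1+\eta}$. Furthermore

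$$
\operatorname{opt}(C_3)\le(kD)^{r_0}\ \text{ in the first case},\qquad\operatorname{opt}(C_3)\ge\nu^{1-\eta}\ \text{ in the second}. \tag{4.3}
$$

Put $w=\lfloor\eta\log\nu\rfloor+3$, and let $n$ be the least perfect square that is at least $\nu\Delta^{-w}$. For large $m$,

$$
\nu\le n\Delta^w\le4\nu,\qquad n\ge\nu^{1-37\eta}\ge s,\qquad w\le\log n.
$$

Assign distinct walks of $w$ steps in $G_n$ to the inputs of $C_3$. Given $\ell$, put $a=\lceil(\log n)/(2\ell)\rceil$. Take the vertices of $G_n$ as new inputs. Replace each input of $C_3$ by the conjunction of the vertices visited by its walk at the times $0,a,\dots,\lfloor w/a\rfloor a$. Let $C^*_\ell$ be the OR of this circuit and the conjunction of all $n$ inputs.

The size of $C^*_\ell$ is at most

$$
\nu^{1+\eta}+(w+1)\nu+2n+4\le\nu^{1+2\eta}\le n^{1+\epsilon},
$$

since $(1+\epsilon)(1-37\eta)\ge1+6\eta$. Its depth is at most $(\operatorname{depth}(C)+3)r_0+2$. This gives (a) and the bound on the running time, provided $g$ is large enough.

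Each conjunction has at most $w/a+1\le3\ell$ arguments. In the first case, (4.1) and (4.3) give $\operatorname{opt}(C^*_\ell)\le3\ell(kD)^{r_0}$. This is (b), for $g(k)\ge3(kD)^{r_0}$.

In the second case, suppose that $C^*_\ell$ accepts a set $Z$ with $|Z|\le\frac14n^{1-1/\ell}$. Then $|Z|\le4^{-a}n$, and $Z$ is not the set of all inputs. So $C_3$ accepts the set $X$ of its inputs whose conjunctions $Z$ satisfies. By Lemma 4.5,

$$
|X|\le2^{-w}n\Delta^w\le2^{2-w}\nu<\nu^{1-\eta}.
$$

This contradicts (4.3) and proves (c). ∎

## 5. The Negative Results

We use two standard facts [1, 11]. Deciding whether $\operatorname{opt}(C)\le k$, for a monotone circuit $C$ and parameter $k$, is W[P]-complete. For an AND of ORs, which is the set covering problem, it is W[2]-complete.

Dobson showed that any constant ratio improves itself to an approximation scheme. The next theorem shows that any gain over Theorem 2.1(a) or (b), beyond the constants, improves itself to an exact fixed-parameter algorithm.

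**Theorem 5.1.** *For every fixed $\epsilon>0$ the following are equivalent.*

(i) *$\mathrm{FPT}=\mathrm{W[P]}$.*

(ii) *Some polynomial time algorithm has ratio $o(n/\log n)$ on all feasible programs (Q).*

(iii) *Some polynomial time algorithm has ratio $o(n/\log n)$ on feasible sparse programs with $N\le n^{1+\epsilon}$.*

(iv) *Sparse programs with $N\le n^{1+\epsilon}$ have a fixed-parameter approximation with ratio $f(k)\,n^{1-\omega(k)/k}$, for some $f$ and some $\omega$ with $\omega(k)\le k$.*

(v) *Sparse programs have a fixed-parameter approximation with ratio $f(k)\,N^{1-\delta}$, for some $f$ and some $\delta\in(0,1)$.*

*Proof.* Theorem 2.1(c) shows that (i) implies (ii), and (ii) plainly implies (iii). For simple programs the question whether $\operatorname{opt}\le k$ is in W[P], since we can guess $k$ priced columns and apply Lemma 2.2. Hence (i) implies (iv) and (v).

We show that each of (iii), (iv) and (v) decides whether $\operatorname{opt}(C)\le k$ in fixed-parameter time. Apply Theorem 4.1 with a rational constant smaller than $\epsilon$, and write $C^*_\ell$ as a sparse program. By first adding unused inputs to $C$, we can make $n$ exceed any prescribed computable function of $k$. In particular we may assume $N\le n^{1+\epsilon}$. In the last two arguments we may also assume that the chosen $\ell$ is at most $\log n$.

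Assume (iii), with ratio $n/(\omega(n)\log n)$. Take $\ell=\lceil\log n\rceil$, and make $n$ so large that $\omega(n)\ge16g(k)$. If $\operatorname{opt}(C)\le k$, the algorithm returns a solution of cost at most

$$
2g(k)\log n\cdot\frac{n}{\omega(n)\log n}\le\frac n8.
$$

Otherwise every solution costs more than $\frac14n^{1-1/\ell}\ge n/8$.

Assume (iv). Compute $\ell$ such that $k'=g(k)\ell$ satisfies $\omega(k')\ge2g(k)$, and make $n^{1/\ell}\ge4k'f(k')$. Then

$$
k'f(k')\,n^{1-\omega(k')/k'}\le k'f(k')\,n^{1-2/\ell}\le\tfrac14n^{1-1/\ell}.
$$

The approximation with parameter $k'$ therefore separates the two cases of Theorem 4.1.

Assume (v), where we may take $\delta$ rational. Use the construction with $\epsilon=\delta/2$, so that $N^{1-\delta}\le n^{1-\delta/2}$. Take $\ell=\lceil4/\delta\rceil$ and any $k'\ge g(k)\ell$ computable from $k$, and make $n^{\delta/4}\ge4k'f(k')$. Then

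$$
k'f(k')N^{1-\delta}\le\tfrac14n^{1-\delta/4}\le\tfrac14n^{1-1/\ell},
$$

and again the two cases are separated. ∎

It remains to compare this with the greedy heuristic of § 3. That heuristic needs both a fixed exponent $\delta$ and a fixed bound on the depth. Part (a) below is a direct consequence of Marx's construction, and is included for comparison.

**Theorem 5.2.** *Suppose $\mathrm{FPT}\ne\mathrm{W[2]}$. For all $f$ and $\omega$, and all $\delta\in(0,1)$:*

(a) *simple programs of depth 1 have no fixed-parameter approximation with ratio $f(k)N^{1/\omega(k)}$;*

(b) *simple programs of depth at most $\omega(k)$ have no fixed-parameter approximation with ratio $f(k)N^{1-\delta}$.*

*Proof.* Let $C$ be an AND of ORs.

(a) Write the circuit $C_1$ of Lemma 4.2 as a program with a column $y_{h,T}$ of cost zero for each pair $(h,T)$. For each $h$ there is a row $\sum_Ty_{h,T}\ge1$. For each pair $(h,T)$ and each clause $F$ of $C$ there is a row

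$$
\sum_{j\in F\cap h^{-1}(T)}x_j-y_{h,T}\ge0.
$$

This program has depth at most 1, and $N\le m^6$ for large $m$. Its optimum is at most $k$ if $\operatorname{opt}(C)\le k$, and exceeds $m^{1/k}$ otherwise. Choose $k'\ge k$ with $\omega(k')\ge12k$, and pad $C$ so that $m^{1/(2k)}\ge k'f(k')$. An approximation with parameter $k'$ would separate the two cases.

(b) Write $C^*_\ell$ as a simple program without reducing its fan-in. By Theorem 4.1(a) its depth is at most $3g(k)$. Repeat the last argument in the proof of Theorem 5.1, with $k'$ so large that $\omega(k')\ge3g(k)$. ∎

Under this hypothesis, bounded depth is therefore the dividing line for fixed-parameter approximation of simple programs. At every fixed depth, each exponent $\delta>0$ is attainable. Once the depth may grow with $k$, at any computable rate, no exponent below 1 is attainable.
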